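\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\Fr}{\mathrm{F}}

\title[Unitary similarity of patterned matrices]{Unitary similarity of patterned Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fill a shape in the unit square with independent complex Gaussian entries. We study when two shapes give asymptotically the same random matrix after a unitary change of basis. Suppose that every row and column of the shape misses a fraction $\e$ of its entries, and take $r$ independent copies. They can be coupled with $r$ rescaled Ginibre matrices so as to be simultaneously unitarily similar, up to a vanishing relative error, if $2r+3\le 1/\e$. This is impossible if $2r>1/\e$. For one matrix $\e\le 1/4$ suffices, and for a block shape with $\e<1/4$ and sizes $N$ compatible with the blocks, the error in the unnormalized Frobenius norm has the exact order $N^{-1/2}$. For arbitrary shapes with sufficiently full rows and columns, we prove that similarity is equivalent to equality of the limiting starred moments, and, when $r\ge2$, to the existence of a Markov kernel intertwining the shapes. Without a density assumption, the moments do not determine the similarity class.
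\end{abstract}
\maketitle

\section{Introduction}

A classical theorem of Specht \cite{specht} says that two $N$ by $N$ matrices are unitarily similar exactly when all their starred moments agree. The asymptotic version of this statement is false in general. By a theorem of Jung \cite{jung}, limiting moments determine a sequence of matrices up to approximate unitary similarity only if the limit generates an amenable von Neumann algebra. This already excludes the limit of the Ginibre matrix, whose entries are iid complex Gaussians. For random matrices with equal limiting moments, similarity is therefore a separate and much finer question.

Yadav \cite{yadav} raised this question for patterned matrices, which have iid entries inside a shape $S\subset[0,1]^2$ and zeros outside. After computing their limiting moments, he asked \cite[Section 5.3]{yadav} whether similar patterns can be characterized, for instance by a kernel relating them, and whether patterns with the same starred moments must be similar.

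Much is known about the spectra of these matrices. Their limits are operator valued circular elements in the sense of Shlyakhtenko \cite{shl}, and the triangle gives the quasinilpotent DT-operator of Dykema and Haagerup \cite{dh}. The eigenvalue distribution was studied in \cite{aek,chnr}, and recently for very general variance profiles by Han and Song \cite{hs}. Bisi, Cunden, Hartarsky and Wagner \cite{bchw} classified the Young diagrams with a given limiting singular value distribution. These results concern particular unitary invariants, whereas similarity concerns all of them at once. Jekel \cite{jekel} discusses the failure of moments to control transport distances between matrix ensembles, and the positive results available for convex potentials. Zero patterns that every matrix attains in some basis are studied in \cite{ad}, with no control of the remaining entries.

To state our results we need some definitions. A \textbf{pattern} is a set $S\subset[0,1]^2$ whose boundary has measure zero. We use matrix coordinates, so the first coordinate is the row. Fix $r\ge1$, and let $G_N$ be an $r$-tuple of independent $N$ by $N$ Ginibre matrices with entries of variance $1/N$. The \textbf{patterned tuple} $X_{N,S}$ is obtained from $G_N$ by erasing the entries whose grid cells do not meet the interior of $S$. For a tuple $X$, put $\|X\|_\Fr^2=\sum_j\Tr (X^j)^*X^j$. For random tuples define the \textbf{orbit distance}
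$$\dist(X,Y)=\inf_{\text{couplings}}\E\min_{U\in U(N)}\|X-UYU^*\|_\Fr ,$$
where one unitary acts on all $r$ matrices. Since $\|G_N\|_\Fr\approx\sqrt{rN}$, we call $S$ and $S'$ \textbf{$r$-similar} if $\dist(X_{N,S},X_{N,S'})=o(\sqrt N)$. This is the asymptotic form in which we take up Yadav's questions.

A pattern is \textbf{regular with defect $\e$} if almost every horizontal and vertical section has measure $1-\e$. It is \textbf{$\e$-dense} if almost every such section has measure at least $1-\e$. A \textbf{block pattern of order $m$} is a union of cells of the $m$ by $m$ grid. A regular pattern has the limiting moments of $\sqrt{1-\e}\,G_N$, whatever $\e$ and $r$ are. Our main theorem shows that similarity has a phase transition.

\begin{thm}[Main Theorem]\label{MT}
Let $S$ be regular with defect $\e\in(0,1)$, and let $D_N=\dist(X_{N,S},\sqrt{1-\e}\,G_N)$. There are constants $c,C>0$, depending on $S$ and $r$, such that the following hold.
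\begin{enumerate}
\item[(a)] If $(2r+3)\e\le1$ or $4r\e\le1$, then $D_N=o(\sqrt N)$.
\item[(b)] If $S$ is a block pattern of order $m$, and $(2r+3)\e\le1$ or $4r\e<1$, then $cN^{-1/2}\le D_N\le CN^{-1/2}$ for all large multiples $N$ of $m$.
\item[(c)] If $2r\e>1$, or if $S$ is a block pattern of order $m$ and $2r\e>1-1/m$, then $D_N\ge c\sqrt N$ for all large $N$.
\end{enumerate}
\end{thm}

For each regular pattern, at most two values of $r$ are left undecided. As an example of (b), remove five equal diagonal blocks from a Ginibre matrix and rescale. In a suitable random basis, the result differs from a full Ginibre matrix by an error whose entire Frobenius norm is of the order of one entry.

The second theorem answers Yadav's questions for dense patterns, regular or not. Let $T_S$ be the integral operator on $L^2[0,1]$ with kernel $1_S$. A \textbf{Markov operator} is a positivity preserving operator $M$ on $L^2[0,1]$ with $M1=M^*1=1$.

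\begin{thm}\label{DT}
For every $r\ge1$ there is $\e_r>0$ with the following property. For $\e_r$-dense patterns $S,S'$, consider the statements:
\begin{enumerate}
\item[(i)] $S$ and $S'$ are $r$-similar;
\item[(ii)] $X_{N,S}$ and $X_{N,S'}$ have the same limiting mixed starred moments;
\item[(iii)] some Markov operator satisfies $MT_S=T_{S'}M$ and $MT_S^*=T_{S'}^*M$.
\end{enumerate}
Then (i) and (ii) are equivalent, and (iii) implies them. If $r\ge2$, all three are equivalent.
\end{thm}

Some density assumption is necessary. Theorem \ref{counter} gives two patterns of area $1/3$ which have the same moments and are not similar for any $r$.

The proofs compare the expectations of an arbitrary unitarily invariant Lipschitz function. We look at the Hermite coefficients of its gradient that are indexed by paths. Invariance expresses the effect of recoloring one vertex of a path through paths with two more edges. When this relation is a contraction, Bessel's inequality forces the coefficients to be almost independent of the colors, and the function cannot see the pattern. The relation is of Schwinger--Dyson type (compare \cite{cgm}), and the contraction is in the spirit of Dobrushin's uniqueness argument.

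Section \ref{sec2} sets up the path coefficients. Section \ref{sec3} proves the Main Theorem, and Section \ref{sec4} proves Theorem \ref{DT}. Section \ref{sec5} contains the counterexample, further remarks and open problems.

\section{Preliminaries and Definitions}\label{sec2}

Write $\tr=\frac1N\Tr$. A real function $\Psi$ of a tuple is \textbf{invariant} if $\Psi(UXU^*)=\Psi(X)$. Kantorovich--Rubinstein duality on the space of orbits gives
\begin{equation}\label{dual}
\dist(X,Y)=\sup\{\E\Psi(X)-\E\Psi(Y):\Psi\text{ invariant and $1$-Lipschitz}\}.
\end{equation}

\begin{lemma}\label{approx}
Let $\e>0$. Every $\e$-dense pattern is a limit in measure of $\e$-dense block patterns. Every regular pattern with defect $\e$ is a limit in measure of regular block patterns with defects less than $\e$. For any two patterns,
$$\limsup_N N^{-1/2}\dist(X_{N,S},X_{N,S'})\le (r|S\triangle S'|)^{1/2}.$$
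\end{lemma}

\begin{proof}
Average $1_{S^c}$ over the cells of a fine grid to get a matrix with entries in $[0,1]$. In the dense case, round its entries down to nearby rationals. In the regular case, multiply it by a number slightly below one, and approximate it by a rational point of the rational polytope of $[0,1]$-valued matrices with equal line sums. Call the result $Q$, and let $l$ be a common denominator of its entries.

Fill each cell with an $l$ by $l$ circulant zero-one matrix whose density is the value of $Q$ there. This changes $Q$ by $2\int Q(1-Q)$ in $L^1$, which is small because $Q$ is close to an indicator. The resulting set is the complement of the required pattern.

For the last claim, build both tuples from the same $G_N$ and use that the boundaries have measure zero.
\end{proof}

\begin{remark}\label{mult}
For a block pattern and $0\le N-N'=O(1)$, the tuple of size $N$ can be coupled with the tuple of size $N'$, padded with zeros, with error $O(1)$. So estimates on the scale $\sqrt N$ need only be proved when $m$ divides $N$.
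\end{remark}

Let $m$ divide $N$. Split $[N]$ into $m$ equal intervals, and call the interval $\bar p\in\Omega=[m]$ containing $p$ the \textbf{color} of $p$. Integrals over powers of $\Omega$ are taken with respect to the uniform probability measure. Let $K:\Omega^2\to(0,2]$, and let $X$ be an $r$-tuple with independent centered complex Gaussian entries such that $\E|X^j_{pq}|^2=K(\bar p,\bar q)/N$.

There are $d=2r$ \textbf{letters} $1,1^*,\dots,r,r^*$. We put $X^{j^*}=(X^j)^*$, and for unstarred $j$ we put $K^j(x,y)=K^{j^*}(y,x)=K(x,y)$. For any letter $j$, let $\partial^j_{pq}$ be the Wirtinger derivative in $X^j_{pq}$. Gaussian integration by parts reads
\begin{equation}\label{ibp}
\E[X^j_{pq}f]=N^{-1}K^j(\bar p,\bar q)\,\E[\partial^{j^*}_{qp}f].
\end{equation}

Let $F$ be a matrix valued function which is \textbf{equivariant}, that is, $F(UXU^*)=UF(X)U^*$. Put $\|F\|^2=\E\tr F(X)^*F(X)$. Our functions $F$ will be polynomials or bounded. In the second case, expected derivatives are defined by \eqref{ibp}. We may compute as if $F$ were smooth, because convolution with a small multiple of $G_N$ preserves equivariance.

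\begin{defn}
For a word $w=w_1\cdots w_n$ and $\mathbf x=(x_0,\dots,x_n)\in\Omega^{n+1}$, the \textbf{path coefficient} of $F$ is
$$\eta_w(\mathbf x)=\eta^F_w(\mathbf x)=\E\big[\partial^{w_1}_{p_0p_1}\cdots\partial^{w_n}_{p_{n-1}p_n}F_{p_0p_n}\big],$$
where $p_0,\dots,p_n$ are distinct indices with colors $x_0,\dots,x_n$. By permutation symmetry, their choice is irrelevant. Edge $e\in[n]$ of the path joins the vertices $e-1$ and $e$. The \textbf{weight} of the path is $K_w(\mathbf x)=\prod_eK^{w_e}(x_{e-1},x_e)$.
\end{defn}

When a vertex $i$ is singled out, $\eta_w[x]$ denotes $\eta_w$ with $x_i=x$. Let $w^{i,j}=w_1\cdots w_i\,jj^*\,w_{i+1}\cdots w_n$. In $\eta_{w^{i,j}}[x,z,y]$, the coordinate $x_i$ is replaced by the three coordinates $x,z,y$. Finally, $K_w[x,y]$ is the weight of the broken path in which edge $i$ ends at $x$ and edge $i+1$ starts at $y$.

\begin{lemma}\label{ward}
Suppose that $2(n+3)^2\le N/m$. Then
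\begin{equation}\label{bessel}
\sum_{|w|=n}\int|\eta_w|^2K_w\le2\|F\|^2 .
\end{equation}
For $|w|=n$ and $0\le i\le n$, we have the \textbf{recoloring identity}
\begin{equation}\label{rec}
\eta_w[x]-\eta_w[y]=\sum_j\int\big(K^j(x,z)-K^j(y,z)\big)\eta_{w^{i,j}}[x,z,y]\,dz+R_{w,i}.
\end{equation}
Here $j$ runs over all $d$ letters, and for some $C=C(m,r)$,
\begin{equation}\label{err}
\sum_{|w|=n}\int|R_{w,i}|^2K_w[x,y]\le\frac{C(n+2)^3}{N^2\min K}\|F\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_n$ be distinct variables among the $X^j_{pq}$. Then $\E[\partial_{Z_1}\cdots\partial_{Z_n}f]\prod_l(\E|Z_l|^2)^{1/2}$ is the coefficient of $f$ along a normalized complex Hermite polynomial, and different sets of variables give orthogonal polynomials. Apply Bessel's inequality to each entry of $F$. At least half of the index tuples with given colors have distinct entries, so \eqref{bessel} follows.

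For \eqref{rec}, choose distinct indices $p_0,\dots,p_{i-1},p,q,p_{i+1},\dots,p_n$ with the prescribed colors, where $\bar p=x$ and $\bar q=y$. Let $a$ and $b$ be the first and last of them. Differentiating the equivariance relation gives
$$\sum_{j,k,l}[H,X^j]_{kl}\,\partial^j_{kl}F=[H,F]$$
for skew-adjoint $H$, and hence for all $H$ by linearity. For the matrix unit $H=E_{pq}$ this says
$$\sum_{j,l}\big(X^j_{ql}\partial^j_{pl}-X^j_{lp}\partial^j_{lq}\big)F_{ab}=\delta_{ap}F_{qb}-\delta_{qb}F_{ap}.$$
Apply the product $\mathcal D$ of the $n$ derivatives along the broken path, and take expectations. The derivative on the edge leaving $q$ may hit $X^j_{ql}$, which gives $\eta_w[x]$. The derivative on the edge entering $p$ may hit $X^j_{lp}$, which gives $-\eta_w[y]$. If $i=n$ or $i=0$, the missing term is supplied by the right side. Applying \eqref{ibp} to the remaining terms, we get
$$\eta_w[x]-\eta_w[y]=\frac1N\sum_{j,l}\big(K^j(x,\bar l)-K^j(y,\bar l)\big)\E\big[\mathcal D\,\partial^j_{pl}\partial^{j^*}_{lq}F_{ab}\big].$$
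If $l$ is a new index, the last expectation is $\eta_{w^{i,j}}[x,\bar l,y]$.

Suppose that $l$ is one of the $n+2$ indices already used. Regard $F_{ab}$ as an edge from $b$ to $a$, so that we have a closed walk which visits $l$ twice. Take an unused index $l'$ of the same color. The law of $X$ is invariant under the group $U(2)$ acting on the coordinates $l,l'$. So the expectation, as a function of the four slots occupied by $l$, is a $U(2)$-invariant tensor with two covariant and two contravariant slots. Such a tensor is a linear combination of the two pairings. Therefore
\begin{equation}\label{split}
\E\big[\mathcal D\,\partial^j_{pl}\partial^{j^*}_{lq}F_{ab}\big]=\eta_{w^{i,j}}[x,\bar l,y]+\zeta ,
\end{equation}
where $\zeta$ is the expectation for the graph obtained by splitting the closed walk at $l$ into two disjoint cycles, one through $l$ and one through $l'$.

This graph has $n+3$ distinct vertices, $n+2$ derivative edges, and the same weight as before. For a fixed position of the repetition, each graph arises in at most $n+2$ ways, by rotating the cycle that does not contain $F$. Two of its vertices are forced to share a color, which costs a factor $m$. Bessel's inequality now bounds the weighted integral of $|\zeta|^2$, summed over $w$ and $j$, by $2m(n+2)\|F\|^2$. Also,
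$$|K^j(x,z)-K^j(y,z)|^2\le \frac{2}{\min K}K^j(x,z)K^{j^*}(z,y).$$
Since $NR_{w,i}$ is a sum of $d(n+2)$ terms $(K^j(x,\bar l)-K^j(y,\bar l))\zeta$, the Cauchy--Schwarz inequality gives \eqref{err}.
\end{proof}

\begin{lemma}\label{heat}
Let $K$ depend affinely on $s$, with $|\dot K|\le1$. Let $\Psi$ be invariant and $2$-Lipschitz, and let $(F^1,\dots,F^r)$ be its gradient for $\|\cdot\|_\Fr$. Then each $F^j$ is equivariant, $\|F^j\|\le 2N^{-1/2}$, and
$$\frac{d}{ds}\E\Psi(X)=\frac N2\RE\sum_{j=1}^r\int\dot K\,\eta^{F^j}_j+O_{m,r}\big((N\min K)^{-1/2}\big).$$
\end{lemma}

\begin{proof}
The first two claims are immediate. By the heat equation, the derivative is $\frac1{2N}\sum_{j\le r}\sum_{p,q}\dot K(\bar p,\bar q)\,\E\partial^j_{pq}F^j_{pq}$. The terms with $p\ne q$ are path coefficients. For $p=q$, split as in \eqref{split}. Bessel's inequality gives $|\zeta|\le C\|F^j\|/\sqrt{\min K}$.
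\end{proof}

\section{Asymptotic similarity of regular patterned matrices}\label{sec3}

In the next two lemmas, $S\subset\Omega^2$ is a regular block pattern with defect $\e\le1/4$. Put $\alpha=1-\e$, $v=\e/\alpha$ and $\omega=1_S/\alpha$. Edge $e$ of $(w,\mathbf x)$ is \textbf{legal} if $\omega^{w_e}(x_{e-1},x_e)>0$.

Fix a vertex $i$ and all the other colors. Let $I_i$ be the set of colors $x_i$ that make edge $i$ legal, and $J_i$ the set of those that make edge $i+1$ legal. At the ends, put $I_0=J_n=\Omega$. Let $\omega_{\hat\imath}$ be the product of $\omega^{w_e}(x_{e-1},x_e)$ over $e\ne i,i+1$. For any family of functions $(\eta_w)_{|w|=n}$, define
\begin{align*}
E_{n,i}&=\sum_w\int\avg_{(x,y)\in I_i\times J_i}|\eta_w[x]-\eta_w[y]|^2\,\omega_{\hat\imath},\\
B_{n,i}&=\sum_{(w_e)_{e\neq i,i+1}}\int\Big|\sum_{j}\Big(\avg_{I_i}\eta_w-\avg_{J_i}\eta_w\Big)\Big|_{w_iw_{i+1}=jj^*}\Big|^2\omega_{\hat\imath}.
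\end{align*}
Put $E_n=\sum_{i=0}^nE_{n,i}$ and $B_n=\sum_{i=1}^{n-1}B_{n,i}$. Thus $E_n$ measures the left side of the recoloring identity, and $B_{n+2}$ measures the right side. The following inequality is the key step.

\begin{lemma}[Contraction]\label{contr}
If $2d\e<1$ or $(d+3)\e\le1$, then there is $\rho<1$, depending only on $d$ and $\e$, such that $B_n\le\rho E_n$ for all $n\ge2$ and all $\eta$.
\end{lemma}

\begin{proof}
All norms in this proof are unweighted $L^2$ norms, summed over words. Let $\mathcal L$ be the set of $(w,\mathbf x)$ with all edges legal, and $\mathcal L_e$ the set where only edge $e$ is illegal. Let $\mu_i$ be the average of $\eta$ over $x_i\in I_i\cap J_i$. Put
$$V_i=\|(\eta-\mu_i)1_{\mathcal L}\|^2,\qquad f_e=(\eta-\mu_{e-1})1_{\mathcal L_e},\qquad g_e=(\eta-\mu_e)1_{\mathcal L_e}.$$
The operator $\mathcal I_if=\alpha^{-1/2}\int f\,dx_i$ has squared norm at most $v$ on $L^2(\mathcal L_i)$ and on $L^2(\mathcal L_{i+1})$. Let $\phi_i=\mathcal I_if_{i+1}$ and $\psi_i=\mathcal I_ig_i$. Let $\Pi_i$ act on the letters $(w_i,w_{i+1})$ as the orthogonal projection onto the vector $\sum_jj\otimes j^*$. Expanding around $\mu_i$ gives, for $0<i<n$,
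\begin{align}
\alpha^{n-1}E_{n,i}&=\|f_{i+1}\|^2+\|g_i\|^2+2V_i-2\RE\langle\phi_i,\psi_i\rangle,\label{Ei}\\
\alpha^{n-1}B_{n,i}&=d\,\|\Pi_i(\phi_i-\psi_i)\|^2.\label{Bi}
\end{align}
At the ends, $\alpha^{n-1}E_{n,0}=\|f_1\|^2+(1+\frac1\alpha)V_0$ and $\alpha^{n-1}E_{n,n}=\|g_n\|^2+(1+\frac1\alpha)V_n$.

\smallskip
\noindent\textbf{Case 1: $2d\e<1$.} The right side of \eqref{Ei} is at least
$$\Big(\frac1v-1\Big)\big(\|\phi_i\|^2+\|\psi_i\|^2\big)+\|\phi_i-\psi_i\|^2\ge\frac1{2\e}\|\phi_i-\psi_i\|^2 .$$
So $\rho=2d\e$ works.

\smallskip
\noindent\textbf{Case 2: $(d+3)\e\le1$.} Equivalently, $dv\le1-2v$. We gain almost a factor two over Case 1, because an illegal edge cannot contribute fully to $B_n$ through both of its endpoints.

On $L^2(\mathcal L_e)$ consider $T_e=\Pi_{e-1}\mathcal I_{e-1}$ and $T_e'=\Pi_e\mathcal I_e$, with $T_1=T_n'=0$. Both have squared norm at most $v$. The inner product $\langle T_e^*\phi,T_e'^*\psi\rangle$ involves only words in which $w_{e-1}w_ew_{e+1}$ has the form $jj^*j$. These words carry the fraction $1/d$ of $\|\Pi_{e-1}\phi\|^2$ and of $\|\Pi_e\psi\|^2$. Since the $\mathcal I_i$ act word by word, $\|T_eT_e'^*\|\le v/d$. Hence
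$$\|T_ef\|^2+\|T_e'f\|^2\le v(1+1/d)\|f\|^2 .$$
Writing $\sigma_e=(f_e+g_e)/2$ and $\delta_e=(f_e-g_e)/2$, we obtain
\begin{equation}\label{TL}
2(d-1)\big(\|T_ef_e\|^2+\|T_e'g_e\|^2\big)\le2dv\big(\|\sigma_e\|+\|\delta_e\|\big)^2 .
\end{equation}

Next we claim that
\begin{equation}\label{poinc}
4\|\delta_e\|^2\le\frac{2v}{(1-2v)^2}(V_{e-1}+V_e).
\end{equation}
Fix $w$ and all colors except $x=x_{e-1}$ and $y=x_e$. The pairs $(x,y)$ that make the edges $e\pm1$ legal form a rectangle $R$, whose sides have measure at least $\alpha$. Let $R'\subset R$ be the part where edge $e$ is also legal. Each line of $R$ has at most the fraction $v$ outside $R'$. On $R'$, the functions $\mu=\mu_e(x)$ and $\mu'=\mu_{e-1}(y)$ are the conditional expectations of $\eta$ given $x$ and given $y$.

Subtract a constant from $\eta$ so that $\mu$ and $\mu'$ have opposite means on $R$. Then $Z=\|\mu\|_R^2+\|\mu'\|_R^2$ satisfies
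$$Z\le\|\mu-\mu'\|_R^2,\qquad\|\mu-\mu'\|^2_{R\setminus R'}\le2vZ .$$
With $V=\|\eta-\mu\|_{R'}^2+\|\eta-\mu'\|_{R'}^2$, it follows that
$$(1-2v)Z\le\|\mu-\mu'\|^2_{R'}=\langle\eta-\mu',\mu\rangle_{R'}+\langle\eta-\mu,\mu'\rangle_{R'}\le\sqrt{VZ}.$$
So $\|\mu-\mu'\|^2_{R\setminus R'}\le2vV/(1-2v)^2$. Integrating over the fixed data for which all other edges are legal gives \eqref{poinc}.

Finally,
\begin{multline*}
2\RE\langle\phi_i,\psi_i\rangle+d\|\Pi_i(\phi_i-\psi_i)\|^2\le\|\phi_i\|^2+\|\psi_i\|^2+(d-1)\|\Pi_i(\phi_i-\psi_i)\|^2\\
\le v\big(\|f_{i+1}\|^2+\|g_i\|^2\big)+2(d-1)\big(\|T_{i+1}f_{i+1}\|^2+\|T_i'g_i\|^2\big).
\end{multline*}
Put $P_e=(1-v)(\|f_e\|^2+\|g_e\|^2)+V_{e-1}+V_e$. Subtract \eqref{Bi} from \eqref{Ei}, add the two end terms, and regroup by edges. By \eqref{TL},
$$\alpha^{n-1}(E_n-B_n)\ge\sum_e\Big(P_e-2dv\big(\|\sigma_e\|+\|\delta_e\|\big)^2\Big).$$
By \eqref{poinc},
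$$P_e\ge2(1-v)\|\sigma_e\|^2+\frac{2(1-3v+3v^2)}{v}\|\delta_e\|^2 .$$
The Cauchy--Schwarz inequality gives $2dv(\|\sigma_e\|+\|\delta_e\|)^2\le\theta P_e$, where
$$\theta=dv\Big(\frac1{1-v}+\frac v{1-3v+3v^2}\Big)<\frac{dv}{1-2v}\le1 .$$
Here we used $1-3v+3v^2>(1-v)(1-2v)$. Since $\alpha^{n-1}E_n\le3\sum_eP_e$, we can take $\rho=1-(1-\theta)/3$.
\end{proof}

\begin{lemma}\label{upper}
Under the hypothesis of Lemma \ref{contr}, $\dist(\alpha^{-1/2}X_{N,S},G_N)\le CN^{-1/2}$ for all large multiples $N$ of $m$.
\end{lemma}

\begin{proof}
Take $K=s\omega+1-s$ with $0<s<1$, and let $F$ be bounded and equivariant. Put $e_n=(s^nE_n)^{1/2}$ and $\beta=\|F\|/\sqrt{1-s}$. Since $K\ge s\omega$ and $K\ge1-s$, the bound \eqref{bessel} gives $e_n\le C\sqrt{n+1}\,\beta$.

In \eqref{rec}, the integral over $z$ equals $s(\avg_{I_{i+1}}-\avg_{J_{i+1}})\eta_{w^{i,j}}$. Take $L^2$ norms with the weight $s^n\omega_w[x,y]\le K_w[x,y]$, summing over $w$ and $i$. By \eqref{err} and Lemma \ref{contr},
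$$e_n\le(s^{n+2}B_{n+2})^{1/2}+\frac{C(n+2)^2\beta}N\le\sqrt\rho\,e_{n+2}+\frac{C(n+2)^2\beta}N .$$
Iterate from $n=1$ until $n$ is a large constant times $\log N$, which Lemma \ref{ward} allows. This gives $e_1\le C\beta/N$. Therefore, for unstarred $j$,
$$\Big|\int(\omega-1)\eta_j\Big|\le E_{1,0}^{1/2}\le\frac{C\|F\|}{N\sqrt{s(1-s)}} .$$
By Lemma \ref{heat}, every invariant $1$-Lipschitz $\Psi$ satisfies $|\frac d{ds}\E\Psi(X)|\le C(Ns(1-s))^{-1/2}$. Integrate over $s$ and use \eqref{dual}.
\end{proof}

The obstruction is a volume argument of a kind that goes back to von Neumann \cite{vn}. We use Szarek's theorem \cite{szarek}: a unitary group or a complex Grassmannian of real dimension $k$ has, for $0<\delta<1$, a $\delta$-net in operator norm with at most $(C/\delta)^k$ points, where $C$ is universal.

\begin{lemma}\label{volume}
Let $\mathcal P$ be a family of orthogonal projections on the real space of $r$-tuples, each of rank at least $kN^2$. Suppose that for all $0<\delta<1$ it has a $\delta$-net in operator norm with at most $(C_0/\delta)^{k'N^2}$ points, where $k-k'\ge c_0>0$. Then there is $c=c(r,c_0,C_0)>0$ such that, for large $N$,
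$$\mathbb P\Big(\inf_{P\in\mathcal P}\|PG_N\|_\Fr\le c\sqrt N\Big)\le e^{-cN^2}.$$
\end{lemma}

\begin{proof}
We have $\|G_N\|_\Fr\le2\sqrt{rN}$ outside an event whose probability is exponentially small in $N^2$. If also $\|PG_N\|_\Fr\le\delta\sqrt N$, then $\|P'G_N\|_\Fr\le(1+2\sqrt r)\delta\sqrt N$ for some $P'$ in the net. For each $P'$ and small $\delta$, this has probability at most $(C\delta)^{kN^2}$. Take a union bound with $\delta$ small.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
The upper bound in (b) is Lemma \ref{upper}. For the lower bound, note that $\|\cdot\|_\Fr$ is invariant and $1$-Lipschitz. By the central limit theorem, $\sqrt N(\|Y\|_\Fr-\sqrt{rN})$ has a Gaussian limit of variance $1/4$ for $Y=G_N$, and of variance $1/(4\alpha)$ for $Y=\alpha^{-1/2}X_{N,S}$. These limits differ, so $\liminf\sqrt ND_N>0$.

Part (a) follows from Lemmas \ref{upper} and \ref{approx}.

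For (c), let $P_U$ be the projection onto the tuples $UYU^*$ with $Y$ supported on the erased entries. Its real rank is $(2r\e+o(1))N^2$, and
$$\|\sqrt\alpha\,G_N-UX_{N,S}U^*\|_\Fr\ge\sqrt\alpha\,\|P_UG_N\|_\Fr .$$
Apply Lemma \ref{volume} with $k'=1$. For a block pattern, $P_U$ depends only on the images under $U$ of the $m$ coordinate blocks. Choosing these subspaces one after another from nets of Grassmannians gives $k'=1-1/m$.
\end{proof}

\section{Generalization to dense patterns and kernels}\label{sec4}

For an irregular pattern the limit is not circular. We will construct, from the moments alone, a map that carries the Ginibre tuple to the patterned tuple up to a change of basis. The idea of obtaining transport from conjugate variables is due to Guionnet and Shlyakhtenko \cite{gs}. In this section $S$ is $\e$-dense, $\e$ is small in terms of $r$, and constants $C$ depend only on $r$. We put $Q=1_{S^c}$ and $K=1-sQ$, where $0\le s\le1$.

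By \cite{shl} and \cite[Theorem 4.1]{yadav}, the limiting moment of a word $w$ is
\begin{equation}\label{mom}
\tau_K(w)=\sum_\pi t(\mathsf T_\pi,K),\qquad t(\mathsf T,K)=\int\prod_{(a,b)\in\mathsf T}K(x_a,x_b)\,d\mathbf x .
\end{equation}
Here $\pi$ runs over the noncrossing pairings of $w$ that match each letter $j$ with a letter $j^*$, and $\mathsf T_\pi$ is the dual oriented tree.

Let $\kappa_K$ denote the free cumulants of $\tau_K$ (see \cite{ns}). In particular, $\kappa_1$ equals one on the words $j^*j$ and zero on all others. Adding $1$ to a variance profile adds a free circular tuple. So the identity
\begin{equation}\label{cum}
\kappa_K(w)=\kappa_1(w)+(-s)^{|w|/2}\kappa_Q(w)
\end{equation}
holds for $s\le0$, with odd cumulants equal to zero. Both sides are polynomials in $s$, so it holds for all $s$. Taking $s=1$ shows that the moments of $S$ determine $\kappa_Q$, and hence every $\kappa_K$. By \eqref{mom}, $|\tau_Q(w)|\le(2\sqrt\e)^{|w|}$. M\"obius inversion then gives $|\kappa_Q(w)|\le(32\sqrt\e)^{|w|}$.

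For a monomial $P$, define
$$c_w(P)=\sum_{P=P_0w_1P_1\cdots w_nP_n}\tau_K(P_0)\cdots\tau_K(P_n),$$
and extend linearly. The \textbf{free Appell polynomial} $A_w$ of Anshelevich \cite{ansh} is the sum over all ways of deleting disjoint nonempty segments from $w$, each deleted segment $u$ contributing a factor $-\kappa_K(u)$. The absolute values of its coefficients sum to at most $C^{|w|}$. We need two identities. The first is $c_u(A_w)=\delta_{u,w}$, and the second is
\begin{equation}\label{gram}
\Gamma(u,w):=\tau_K(A_u^*A_w)=\sum_k\ \sum_{\substack{u=u^1\cdots u^k\\ w=w^1\cdots w^k}}\ \prod_{l=1}^k\kappa_K\big((u^l)^*w^l\big),
\end{equation}
where all the pieces are nonempty.

To see the first, expand $\sum_wc_w(P)A_w$ in cumulants. Each outer block occurs once with each sign, so the sum equals $P$. As the $A_w$ form a basis, the identity follows. For the second, expand $\tau_K(P'^*P)$ in cumulants. The blocks that meet both factors are nested. If they occupy the subwords $u$ and $w$, the other blocks sum to $\overline{c_u(P')}c_w(P)$. Now take $P'=A_u$ and $P=A_w$.

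We invert $\Gamma$ by the cancellation argument of Cartier and Foata \cite{cf}.

\begin{lemma}\label{heap}
Fix $\lambda\ge1$, and let $\e$ be small in terms of $r$ and $\lambda$. For each letter $j$ there are real numbers $a_j(u)$, determined by $s$ and the moments of $S$, such that
$$\sum_ua_j(u)\Gamma(u,w)=\delta_{j,w},\qquad\sum_u|a_j(u)-\delta_{j,u}|\lambda^{|u|}\le C\lambda^2s\e,$$
and $\sum_{u,w}|a_j(u)\Gamma(u,w)|\lambda^{|w|}<\infty$.
\end{lemma}

\begin{proof}
A \textbf{rewriting} replaces a nonempty segment $u$ of a word by a nonempty word $w$. Its size is $|u|+|w|$, and its weight is $\gamma(u,w)=(\kappa_K-\kappa_1)(u^*w)$. Thus $|\gamma(u,w)|\le(32\sqrt{s\e})^{|u|+|w|}$. By \eqref{gram}, $\Gamma(u,w)$ is the total weight of all ways of passing from $u$ to $w$ by rewriting disjoint segments simultaneously.

A \textbf{derivation} is a finite sequence of rewritings that starts from the word $j$. We identify sequences that differ by interchanging consecutive rewritings, the second of which uses no letter created by the first. Let $a_j(u)$ be the sum of $\prod(-\gamma)$ over the derivations that end at $u$.

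There are at most $(8d)^n$ derivations of total size $n$. To see this, always perform the leftmost rewriting whose input letters are all present. Let the $l$th rewriting act on the segment $u_l$, starting at position $\pi_l\le n$. The next one cannot lie entirely to the left of that position, so $\pi_{l+1}+|u_{l+1}|>\pi_l$. Hence the numbers $\pi_l+|u_1|+\dots+|u_l|$ increase strictly and lie in $[2n]$. There are at most $4^n$ choices for them, $2^n$ for the lengths of the inputs and outputs, and $d^n$ for the letters.

A nonempty derivation has size $n\ge2$, and its last word has length at most $n$. This gives the bound on $a_j$.

Call a rewriting in a derivation final if none of the letters it creates is used later. The terms of $\sum_ua_j(u)\Gamma(u,w)$ correspond to derivations ending at $w$, together with a marked subset of their final rewritings. A marked rewriting has weight $\gamma$ in place of $-\gamma$. There are at most $2^n$ markings, which gives the absolute convergence. The sum over markings vanishes unless the derivation is empty.
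\end{proof}

Define the power series
$$\xi_j=\sum_ua_j(u)A_u,\qquad \mathsf b_s^j=\frac{X^j-\xi_j}{2s}\qquad(1\le j\le r).$$
The $\xi_j$ are the conjugate variables of $\tau_K$. Choose $\lambda=\lambda(r)\ge2$ large. Then, on tuples of any size with operator norms at most $4$, the field $\mathsf b_s$ has operator norm at most $C\e$ and is $C\e$-Lipschitz for $\|\cdot\|_\Fr$. Its series over derivations converges uniformly, and by \eqref{cum} each term is a polynomial in $s$ and the $\kappa_Q$. So $\mathsf b_s$ is continuous in $s\in[0,1]$ and in the moments of $S$.

The next lemma says that a solution of the recoloring identity is determined by its averages.

\begin{lemma}\label{unique}
Let $S$ be a block pattern and $s<1$. Let $(\eta_w)$ satisfy \eqref{rec} with $R_{w,i}=0$, and $\int|\eta_w|^2K_w\le\beta^2$, for all words $w$. Then the unweighted norms satisfy:
\begin{enumerate}
\item[(a)] $\|\eta_w\|_2\le2^{|w|/2}\beta$;
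\item[(b)] if $\int\eta_w=0$ whenever $|w|\le L$, then for $|w|=n\le L$,
$$\|\eta_w\|_2\le 2^{n+1}(8d\sqrt\e)^{(L-n)/2}\beta .$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call an edge illegal if $Q=1$ on it. Let $1_D$ be the indicator that the set of illegal edges is exactly $D$. Put
$$H_k=\sup\{\|\eta_w1_D\|_2:\ w\text{ any word},\ |D|\le k\}.$$
Then $H_0\le\beta$ and $H_k\le(1-s)^{-k/2}\beta<\infty$.

Suppose that $i+1\in D$ and $|D|\le k$. Use \eqref{rec} at the vertex $i$, with $y$ ranging over the colors that make both adjacent edges legal. These colors have measure at least $1/2$.

The term $\eta_w[y]$ has fewer than $k$ illegal edges, and $x$ ranges over a set of measure at most $\e$. In the integral term, edge $i+1$ has become legal. The factor $K^j(x,z)-K^j(y,z)$ vanishes unless exactly one of the two new edges is illegal, and each alternative confines $z$ to a set of measure at most $\e$. Taking $L^2$ norms gives
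$$2^{-1/2}\|\eta_w1_D\|_2\le(1+2d)\sqrt\e\,H_k .$$
For small $\e$ we get $H_k\le\max(\beta,H_k/2)$, so $H_k\le\beta$. Sum the squares over the $2^{|w|}$ sets $D$.

(b) Take the orthogonal (Hoeffding) decomposition $\eta_w=\sum_\Lambda\eta_w^\Lambda$, in which $\eta_w^\Lambda$ depends only on the coordinates in $\Lambda$ and has mean zero in each of them. Let $M_n$ be the largest norm of a component with $|w|=n$. For $n\le L$, the component with $\Lambda=\emptyset$ vanishes.

If $i\in\Lambda$, integrate \eqref{rec} over $y$. This expresses $\eta_w-\int\eta_w\,dx_i$ as a sum of $d$ terms. Each is obtained from some $\eta_{w^{i,j}}$ by an operator of norm at most $\sqrt{2\e}$ that acts only on the coordinates $x,z,y$. Hence only eight components of $\eta_{w^{i,j}}$ contribute to $\eta_w^\Lambda$. So $M_n\le4d\sqrt\e\,M_{n+2}$ for $n\le L$. Iterate until the length exceeds $L$, and apply (a).
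\end{proof}

Let $\chi$ truncate the singular values of each matrix of a tuple at $4$. It is the nearest point projection onto a convex invariant set, so it is $1$-Lipschitz and equivariant.

\begin{lemma}\label{stein}
Let $S$ be a block pattern and $0<s<1$. Let $F_N$ be bounded equivariant functions with $\|F_N\|\le1$. Then for $1\le j\le r$, as $N\to\infty$ along multiples of $m$,
$$\frac12\int\dot K\,\eta_j^{F_N}-\E\tr\big(F_N(X)\,\mathsf b^j_s(\chi X)^*\big)\longrightarrow0 .$$
\end{lemma}

\begin{proof}
Write $\langle F,P\rangle_N=\E\tr F(X)P(X)^*$. We first recall the Wick expansion of a monomial $P$. Up to an error of norm $o(1)$, the entry $P(X)_{pq}$ is the sum of $\eta^P_w(\bar p_0,\dots,\bar p_n)X^{w_1}_{p_0p_1}\cdots X^{w_n}_{p_{n-1}p_n}$ over words $w$ and self-avoiding paths from $p$ to $q$, where
$$\eta^P_w(\mathbf x)=\sum_{P=P_0w_1P_1\cdots w_nP_n}\ \prod_{i=0}^n h_{P_i}(x_i),\qquad h_P(\bar p)=\lim_N\E P(X)_{pp}.$$
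This follows by multiplying by one letter at a time. A step to a new index extends the path. A step back along the last edge with the adjoint letter contributes its mean. All other terms have one free index too few, and have squared norm $O(1/N)$. In particular, $\int\eta_w^P=c_w(P)$, and $\eta^P$ satisfies \eqref{rec} without error.

By \eqref{bessel}, we may pass to a subsequence along which each $\eta_w^{F_N}$ converges to some $\eta_w$. The limit satisfies the hypotheses of Lemma \ref{unique} with $\beta=\sqrt2$. By the Wick expansion,
$$\lim_N\langle F_N,P\rangle_N=(\eta,\eta^P):=\sum_w\int\eta_w\overline{\eta_w^P}K_w ,$$
which is a finite sum. Likewise $(\eta^{A_w},\eta^{A_u})=\Gamma(u,w)$.

Put $c_w=\int\eta_w$, so that $|c_w|\le2^{(|w|+1)/2}$. The family $\eta-\sum_{|w|\le L}c_w\eta^{A_w}$ satisfies the hypotheses of Lemma \ref{unique}(b) with $\beta\le C^L$. For small $\e$, each of its members therefore tends to zero as $L\to\infty$. Hence $(\eta,\eta^{A_u})=\sum_wc_w\Gamma(u,w)$, and Lemma \ref{heap} gives
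$$\sum_ua_j(u)(\eta,\eta^{A_u})=c_j .$$

The limiting singular values lie in $[0,2]$, by \eqref{mom}. So convergence of moments and H\"older's inequality give $\|P(\chi X)-P(X)\|\to0$ for every polynomial $P$. The series $\xi_j(\chi X)$ converges uniformly. It follows that
$$\langle F_N,\xi_j\circ\chi\rangle_N\to\int\eta_j,\qquad\langle F_N,X^j\circ\chi\rangle_N\to\int K\eta_j .$$
Since $\dot K=(K-1)/s$, the lemma follows.
\end{proof}

Let $\Theta_{s}$ be the flow of the equation $\dot Y=\mathsf b_t(\chi Y)$ from time $t=s$ to time $t=1$. It is equivariant, it respects direct sums, and it is $2$-Lipschitz for small $\e$. The map $\Theta^S=\Theta_0$ depends only on the limiting moments of $X_{N,S}$.

\begin{thm}[Transport from the Ginibre tuple]\label{transport}
For every $r$ there is $\e_r>0$ such that every $\e_r$-dense pattern satisfies $\dist(X_{N,S},\Theta^S(G_N))=o(\sqrt N)$.
\end{thm}

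\begin{proof}
First let $S$ be a block pattern, and assume by Remark \ref{mult} that $m$ divides $N$. Let $\Psi_N$ be any sequence of invariant $1$-Lipschitz functions, and let $X_s$ have the profile $1-sQ$. The function
$$y_N(s)=N^{-1/2}\,\E\Psi_N(\Theta_s(X_s))$$
is continuous on $[0,1]$ and locally Lipschitz on $[0,1)$. Let $(F^j)$ be the gradient of $\Psi_N\circ\Theta_s$. Almost everywhere,
$$\partial_s(\Psi_N\circ\Theta_s)=-\RE\sum_j\Tr F^j\,(\mathsf b_s^j\circ\chi)^* .$$
So Lemma \ref{heat} gives, for almost every $s$,
$$y_N'(s)=\sqrt N\,\RE\sum_{j=1}^r\Big(\frac12\int\dot K\eta_j^{F^j}-\langle F^j,\mathsf b_s^j\circ\chi\rangle_N\Big)+O\Big(\frac1{N\sqrt{1-s}}\Big).$$
This tends to zero by Lemma \ref{stein}, applied to $\sqrt NF^j/2$. By \eqref{bessel}, it is $O((1-s)^{-1/2})$ uniformly in $N$. Dominated convergence gives $y_N(1)-y_N(0)\to0$, and \eqref{dual} proves the theorem in this case.

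In general, take $\e_r$-dense block patterns $S_k\to S$ from Lemma \ref{approx}. Their moments converge to those of $S$, so their vector fields converge uniformly in operator norm. By Gronwall's inequality, $N^{-1/2}\|\Theta^{S_k}(Y)-\Theta^S(Y)\|_\Fr\to0$ uniformly in $N$ and $Y$. The last claim of Lemma \ref{approx} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{DT}]
If (ii) holds, then $\Theta^S=\Theta^{S'}$, and Theorem \ref{transport} gives (i). Conversely, $\tr P(\chi X)$ is invariant and $O(N^{-1/2})$-Lipschitz for each polynomial $P$, so (i) implies (ii).

Next we show that (iii) holds if and only if $t(\mathsf T,1_S)=t(\mathsf T,1_{S'})$ for all oriented trees $\mathsf T$. This is the directed form of a theorem of Greb\'ik and Rocha \cite{gr}. For a rooted tree, let $h_{\mathsf T}$ and $h'_{\mathsf T}$ be the integrals in \eqref{mom} for $S$ and $S'$, with the root variable left free. The $h_{\mathsf T}$ span the smallest unital algebra of functions that is stable under $T_S$ and $T_S^*$.

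If the tree integrals agree, the families $(h_{\mathsf T})$ and $(h'_{\mathsf T})$ have the same joint moments, and hence the same joint law. So $h_{\mathsf T}\mapsto h_{\mathsf T}'$ extends to a positivity preserving unitary between the $L^2$ spaces of the $\sigma$-algebras they generate. These spaces reduce $T_S$ and $T_{S'}$. Composing with the conditional expectation gives $M$.

Conversely, given $M$, the operator $M^*M$ commutes with $T_S$ and $T_S^*$. By the equality case of the inequality $(Mf)^2\le M(f^2)$, its bounded fixed functions form an algebra on which $M$ is multiplicative. By induction $Mh_{\mathsf T}=h'_{\mathsf T}$, so the tree integrals agree.

By \eqref{mom}, (iii) therefore implies (ii). Now let $r\ge2$. Fix the positions of the stars in a word of length $2n$, and let its indices range over $[r]$. The tensors in $(\mathbb C^r)^{\otimes2n}$ associated with the noncrossing pairings are linearly independent, because their Gram determinant is nonzero for $r\ge2$ \cite{dgg}. So the moments determine each $t(\mathsf T_\pi,1_S)$ separately. Every oriented tree occurs as some $\mathsf T_\pi$, and thus (ii) implies (iii).
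\end{proof}

\section{Further results and Discussion}\label{sec5}

\subsection{Equal moments without similarity}

Let $S$ be the union of the three diagonal squares of side $1/3$. Let $S'$ be the union of the two diagonal squares of side $1/2$, with the six diagonal squares of side $1/6$ removed.

\begin{thm}\label{counter}
For every $r$, the patterns $S$ and $S'$ have the same limiting mixed starred moments and satisfy (iii), but they are not $r$-similar.
\end{thm}

\begin{proof}
Both patterns are regular of area $1/3$. So $Mf=\int f$ satisfies (iii), and the moments agree by \eqref{mom}. It is enough to disprove similarity for $r=1$.

For a projection $p$ of rank $k$, the map $Y\mapsto pY(1-p)+(1-p)Yp$ is an orthogonal projection of real rank $4k(N-k)$. The Grassmannian has real dimension $2k(N-k)$. By Lemma \ref{volume}, for each $\beta>0$ there is $c>0$ such that, with probability tending to one, $\|[p,G_N]\|_\Fr\ge c\sqrt N$ for all projections with $\beta\le\tr p\le1-\beta$.

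The matrix $X_{N,S}$ is a direct sum of three rescaled Ginibre matrices, while $X_{N,S'}$ commutes with a projection of trace $1/2$. Suppose that the patterns are similar. Then we can choose realizations $Y_N$ of $X_{N,S}$, bounded in operator norm, whose three blocks eventually have the above property for each $\beta$, together with projections $p_N$ of trace $1/2$ such that $\|[p_N,Y_N]\|_\Fr=o(\sqrt N)$.

Pass to a tracial ultraproduct. The three block projections are minimal in the commutant of $\{Y,Y^*\}$. They have trace $1/3$ and sum to one. So this commutant is finite dimensional, and the trace of each of its projections is a multiple of $1/3$. But it contains $(p_N)$, a contradiction.
\end{proof}

\subsection{Kernels for a single matrix}

For $r=1$, condition (iii) is not necessary in Theorem \ref{DT}. Let $\e$ be small and rational, and let $a(x)$ equal $1-\e$ on one half of $[0,1]$ and $1$ on the other. Turn the kernel $a(x)$ into a block pattern $S$ by the circulant construction of Lemma \ref{approx}. This preserves all tree integrals. The limits for $S$ and its transpose are $a^{1/2}c$ and $ca^{1/2}$, with $c$ circular and free from $a$. These are $R$-diagonal with the same singular value distribution, so they have the same moments \cite{ns}. Hence the two patterns are $1$-similar. Only one of them has constant row sums, so their tree integrals differ and (iii) fails.

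\subsection{The role of the entry distribution}

The limiting moments depend only on the variance of the entries, but similarity does not. If the entries take finitely many values, the patterned tuple lies on one of at most $e^{CN^2}$ orbits. For small $\delta$, these orbits are covered by $(C/\delta)^{N^2}$ balls of radius $\delta\sqrt N$. The tuple $G_N$ falls in a given ball of twice that radius with probability at most $(C\delta)^{2rN^2}$. So the orbit distance to $G_N$, and likewise to any fixed nonzero multiple of it, is of order $\sqrt N$, even for the full square. Thus the Main Theorem does not extend to arbitrary iid entries.

\subsection{Open problems}

We have not found the exact threshold. For the square with $q$ equal diagonal blocks removed, the Main Theorem gives similarity to the rescaled Ginibre tuple when $2r\le q-3$, and excludes it when $2r\ge q$. This leaves one value of $r$, which is settled for $q=4$ by the condition $4r\e\le1$. Counting dimensions suggests that similarity holds whenever $2r\le q-1$. The first open case is a single matrix with three zero diagonal blocks. It would also be interesting to find the best constant in Theorem \ref{DT}, and to classify patterns of small area, where invariants beyond the moments are needed.

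\end{document}
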